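# On the Existence of (Almost) EFX Allocations with Bounded Charity for Subadditive and Binary Chores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many indivisible chores must be left unallocated (the *charity*) so that the rest can be divided among $n$ agents in a way that is envy-free up to any item (EFX), or nearly so. For monotone subadditive costs, complete allocations are known not to guarantee any approximation factor below $2$. We show that for these costs and every $\varepsilon\in(0,1]$, there is a $(1+\varepsilon)$-EFX partial allocation whose charity is bounded in terms of $n$ and $\varepsilon$ alone. The bound is $O(n^2\varepsilon^{-1}\log(n/\varepsilon))$ when $n$ is a prime power, and exponential in $n$ otherwise. A charity of $(n-2)\lfloor 1/(5\varepsilon)\rfloor$ can be necessary. For monotone submodular costs, we obtain a polynomial bound for every $n$ and a randomized polynomial-time algorithm. For general costs with binary marginals, we show that the worst-case charity of exact EFX is exactly $n-3$ for every $n\ge4$.

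## 1 Introduction

An allocation of indivisible items can rarely be guaranteed to be envy-free, so fair division studies relaxations. One of the strongest is *envy-freeness up to any item* (EFX) (Caragiannis et al. 2019). For goods, EFX is always attainable if a few items are given to charity. Chaudhury et al. (2021) showed that for arbitrary monotone valuations it suffices to leave $n-1$ goods unallocated, however large the number $m$ of goods is.

For chores, complete EFX allocations need not exist even under additive costs (He and Tao 2026). Under subadditive costs, no approximation factor below $2$ can be guaranteed (Christoforidis 2026). It is therefore natural to ask whether a little charity helps. Zhou and Wu (2024) pointed out that the charity theorems for goods, exact or approximate, had no known counterparts for chores.

Tao, Wu, Yu, and Zhou (2023) gave such a counterpart for costs with *binary marginals*: an envy-free partial allocation with at most $n-1$ unallocated chores. Their algorithm relies on costs growing in unit steps, so that an agent becomes exactly indifferent before she becomes envious. Their theorem raises two questions. Does bounded charity extend to costs with arbitrary marginals? And is $n-1$ the right number for EFX with binary marginals?

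### 1.1 Our results

Our main result answers the first question for all monotone subadditive costs, up to an arbitrarily small loss in fairness. Throughout, $\varepsilon\in(0,1]$.

**Result 1** (Theorem 3.1). For monotone subadditive costs, there is a $(1+\varepsilon)$-EFX partial allocation whose charity is bounded in terms of $n$ and $\varepsilon$. If $n$ is a prime power, the bound is $O(n^2\varepsilon^{-1}\log(n/\varepsilon))$.

To our knowledge, for general submodular or subadditive costs and any number of agents, no bound independent of $m$ was known for any factor below $2$. For each fixed prime power $n\ge3$, the dependence on $\varepsilon$ is optimal up to the logarithm.

**Result 2** (Theorem 3.4). For every $n\ge3$, there are monotone subadditive costs for which every $(1+\varepsilon)$-EFX partial allocation has charity at least $(n-2)\lfloor1/(5\varepsilon)\rfloor$.

The proof of Result 1 is topological. It gives no efficient algorithm, and its bound is exponential in $n$ when $n$ is not a prime power. We remove both limitations for submodular costs.

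**Result 3** (Theorem 4.1). For monotone submodular costs and every $n$, a randomized polynomial-time algorithm finds a $(1+\varepsilon)$-EFX partial allocation with charity $O(n^4\varepsilon^{-2}\log(n/\varepsilon))$.

Finally, we answer the second question for $n\ge4$.

**Result 4** (Theorem 5.1). For costs with binary marginals and every $n\ge4$, there is an EFX partial allocation with charity at most $n-3$, and this bound is tight.

| Monotone costs | Agents | Fairness | Charity |
|---|---|---|---|
| Subadditive | any $n$ | $(1+\varepsilon)$-EFX | $\big(O(n\varepsilon^{-1}\log(n/\varepsilon))\big)^n$ |
| Subadditive | prime power $n$ | $(1+\varepsilon)$-EFX | $O(n^2\varepsilon^{-1}\log(n/\varepsilon))$ |
| Subadditive | any $n$ | $(2+\varepsilon)$-EFX | $O(n^2\varepsilon^{-1}\log(n/\varepsilon))$ |
| Submodular | any $n$ | $(1+\varepsilon)$-EFX | $O(n^4\varepsilon^{-2}\log(n/\varepsilon))$ |
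| Binary marginals | $n\ge4$ | EFX | $n-3$ (tight) |

### 1.2 Other Related Work

Christoforidis and Santorinaios (2024) showed that complete EFX allocations of chores need not exist for superadditive costs. On the positive side, complete $2$-EFX allocations exist for additive costs (Garg and Murhekar 2026) and for three agents with subadditive costs (Afshinmehr et al. 2024). Christoforidis (2026) proved lower bounds of $2$ for binary XOS costs and $20/19$ for submodular costs. Results 1 and 3 show that bounded charity removes both barriers.

For binary marginals, Tao et al. (2023) obtained complete EFX allocations when costs are cancelable. Lin et al. (2026) ruled them out for binary XOS and binary supermodular costs. Result 4 shows that complete EFX fails already for four agents with binary marginals, and that the necessary charity grows linearly. We do not resolve the binary submodular case.

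Our tools come from the Kneser theorem of Alon, Frankl, and Lovász (1986) and from consensus division (Alon 1987; Filos-Ratsikas et al. 2021). Haviv (2024) connected the two, and Dupré la Tour and Fujii (2025) applied consensus division to non-additive fair division for prime powers. Our submodular algorithm removes influential items, in the spirit of the junta approximations of Feldman and Vondrák (2016).

## 2 Preliminaries

There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a set $M$ of $m$ chores. We write $Z+e$ for $Z\cup\{e\}$ and $Z-e$ for $Z\setminus\{e\}$. A *partial allocation* $\mathbf X=(X_1,\dots,X_n)$ consists of pairwise disjoint, possibly empty, bundles. Its *charity* is $m-\sum_i|X_i|$, and it is *complete* if its charity is zero.

**Cost Functions.** Agent $i$ has a cost function $c_i:2^M\to\mathbb R_{\ge0}$. We always assume that $c_i$ is monotone and that $c_i(\emptyset)=0$. We write $c_i(e)=c_i(\{e\})$ and $c_i(e\mid Z)=c_i(Z+e)-c_i(Z)$. The function $c_i$

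- is *subadditive* if $c_i(Y\cup Z)\le c_i(Y)+c_i(Z)$ for all $Y,Z$;
- is *submodular* if $c_i(e\mid Y)\ge c_i(e\mid Z)$ whenever $Y\subseteq Z$ and $e\notin Z$;
- has *binary marginals* if $c_i(e\mid Z)\in\{0,1\}$ for all $e,Z$.

Submodular costs are subadditive. Costs with binary marginals need not be.

**Fairness.** Let $\alpha\ge1$. A partial allocation is *$\alpha$-EF* if $c_i(X_i)\le\alpha\, c_i(X_j)$ for all $i,j$. It is *$\alpha$-EFX* if $c_i(X_i-e)\le\alpha\, c_i(X_j)$ for all $i,j$ and all $e\in X_i$. We omit $\alpha$ when it equals $1$. By monotonicity, $\alpha$-EF implies $\alpha$-EFX.

An agent who holds a single chore always satisfies the EFX condition. This gives the following observation.

**Proposition 2.1.** *Let $U\subseteq M$, and suppose that $n-1$ chores $e\notin U$ satisfy $c_i(e)\ge c_i(U)$. Giving $U$ to agent $i$ and one of these chores to each other agent is EFX.*

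### 2.1 Tools from Combinatorics and Topology

**Theorem 2.2** (Alon, Frankl, and Lovász 1986). *Let $k,t\ge1$. If the $k$-subsets of a set of at least $nk+(t-1)(n-1)$ elements are colored with $t$ colors, then some $n$ pairwise disjoint $k$-subsets have the same color.*

**Theorem 2.3** (Volovikov 1996). *Let $G=(\mathbb Z_p)^a$ for a prime $p$ and $a\ge1$. Suppose that $G$ acts orthogonally on an $r$-dimensional real vector space $V$, and that no nonzero vector is fixed by all of $G$. Then every continuous $G$-equivariant map from the join $G^{*(r+1)}$ to $V$ has a zero.*

Both of our lower bounds use the following coloring.

**Proposition 2.4.** *Fix $n\ge2$ and $r\ge1$. For all sufficiently large $k$, the $k$-subsets of a set of $nk+r$ elements can be colored with colors from $N$ so that every $(k+1)$-subset contains a $k$-subset of every color.*

*Proof.* Color independently and uniformly at random. A given $(k+1)$-set misses some color with probability at most $n(1-1/n)^{k+1}$. It shares a $k$-subset with fewer than $(k+1)(nk+r)$ other $(k+1)$-sets. The product of these two quantities tends to zero as $k$ grows, so the local lemma (Erdős and Lovász 1975) applies. ∎

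## 3 Bounded Charity Suffices for Subadditive Chores

In this section we prove our main result.

**Theorem 3.1.** *For subadditive costs and $\varepsilon\in(0,1]$, there is a partial allocation that is either EFX or $(1+\varepsilon)$-EF, with charity at most*

1. *$\big(O(n\varepsilon^{-1}\log(n/\varepsilon))\big)^n$ for every $n$;*
2. *$O(n^2\varepsilon^{-1}\log(n/\varepsilon))$ if $n$ is a prime power.*

We round each cost function to a bounded number of levels and find bundles that every agent places on a single level. This gives approximate envy-freeness unless, for some agent, all bundles lie on the lowest level. In that case the few discarded chores carry almost all of her cost, and she can take all the bundles together without envying a single expensive chore.

We begin with the equalization step. It needs no bound on marginal costs.

**Lemma 3.2.** *Let $Q\subseteq M$ and $L\ge1$. Let $\lambda_1,\dots,\lambda_n:2^Q\to\{0,\dots,L\}$ be monotone, with $\lambda_i(\emptyset)=0$. Call disjoint subsets of $Q$ equivalent if each $\lambda_i$ takes the same value on all of them.*

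1. *There are $n$ equivalent sets that cover all but at most $(n-1)(L+1)^n$ chores of $Q$.*
2. *For every prime power $q$, there are $q$ equivalent sets that cover all but at most $(q-1)nL$ chores of $Q$.*

*Proof.* For part 1, let $t=(L+1)^n$. If $|Q|\le t(n-1)$, take empty sets. Otherwise let
$$k=\left\lfloor\frac{|Q|-(t-1)(n-1)}{n}\right\rfloor\ge1,$$
and color each $k$-subset $Z$ by $(\lambda_1(Z),\dots,\lambda_n(Z))$. Theorem 2.2 gives $n$ equivalent sets. They miss $|Q|-nk\le t(n-1)$ chores.

For part 2, let $G=(\mathbb Z_p)^a$ have order $q$, and let $r=(q-1)nL$. For $i\in N$, $1\le\ell\le L$ and $x\in[0,1]^Q$, define
$$f_{i\ell}(x)=\max_{Z:\ \lambda_i(Z)\ge\ell}\ \min_{e\in Z}x_e,$$
where an empty maximum is $0$. This function is continuous. By the monotonicity of $\lambda_i$,
$$f_{i\ell}(x)=1\iff\lambda_i(\{e:x_e=1\})\ge\ell.\tag{1}$$

Identify the chores of $Q$ with the consecutive unit intervals of $[0,|Q|]$. A point $t_0g_0\oplus\dots\oplus t_rg_r$ of $G^{*(r+1)}$ cuts this segment into consecutive intervals of lengths $t_0|Q|,\dots,t_r|Q|$, labeled $g_0,\dots,g_r$. Let $x^g_e$ be the length of the part of chore $e$ that has label $g$. Consider the map with coordinates
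$$f_{i\ell}(x^g)-\frac1q\sum_{h\in G}f_{i\ell}(x^h)\qquad(i\in N,\ 1\le\ell\le L,\ g\in G).$$
It is continuous and equivariant. Its target is the sum of $nL$ copies of the space of vectors in $\mathbb R^G$ with coordinate sum zero. This space has dimension $r$ and no nonzero fixed vector. By Theorem 2.3, there is a point at which every $f_{i\ell}(x^g)$ is independent of $g$.

At this point, let $Z_g=\{e:x^g_e=1\}$. These sets are disjoint, and they are equivalent by (1). A chore that lies in none of them has one of the $r$ cuts in its interior, so there are at most $r$ such chores. ∎

*Proof of Theorem 3.1.* If $m\le n(n-1)$, the empty allocation suffices. Otherwise, let $R_i$ consist of the $n-1$ chores with the largest individual costs to agent $i$, and let $\tau_i=\min_{e\in R_i}c_i(e)$. The sets $R_i$ may overlap. Put $Q=M\setminus\bigcup_iR_i$, so that
$$c_i(e)\le\tau_i\qquad\text{for all }i\in N,\ e\in Q.\tag{2}$$

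Let $d=(n-1)(L+1)^n$ for part 1, and $d=n(n-1)L$ for part 2. Choose the integer $L\ge1$ so that
$$(1+\varepsilon)^L\ge n(d+1).\tag{3}$$
Since $\ln(1+\varepsilon)\ge\varepsilon/2$, we can take $L=O(n\varepsilon^{-1}\log(n/\varepsilon))$ for part 1 and $L=O(\varepsilon^{-1}\log(n/\varepsilon))$ for part 2. For $Z\subseteq Q$, define
$$\lambda_i(Z)=\big|\{\ell\in\{1,\dots,L\}:\ c_i(Z)>(1+\varepsilon)^{-\ell}c_i(Q)\}\big|.$$
Lemma 3.2 gives equivalent sets $Z_1,\dots,Z_n$ whose union $U$ satisfies $|Q\setminus U|\le d$. We consider two cases.

*Case 1: the common value of $\lambda_i$ is positive for every $i$.* Then for each $i$ there is an $\ell$ such that
$$(1+\varepsilon)^{-\ell}c_i(Q)<c_i(Z_j)\le(1+\varepsilon)^{-\ell+1}c_i(Q)\qquad\text{for all }j.$$
Hence $(Z_1,\dots,Z_n)$ is $(1+\varepsilon)$-EF.

*Case 2: the common value of $\lambda_i$ is zero for some $i$.* Subadditivity and (3) give
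$$c_i(U)\le n(1+\varepsilon)^{-L}c_i(Q)\le\frac{c_i(Q)}{d+1}.$$
Subadditivity and (2) give $c_i(Q)\le c_i(U)+d\tau_i$. Therefore $(d+1)c_i(U)\le c_i(U)+d\tau_i$, that is, $c_i(U)\le\tau_i$. By Proposition 2.1, giving $U$ to agent $i$ and one chore of $R_i$ to each other agent is EFX.

In both cases all of $U$ is allocated, so the charity is at most $n(n-1)+d$. ∎

Losing a factor of two makes the polynomial bound available for every $n$.

**Corollary 3.3.** *For subadditive costs, every $n$ and $\varepsilon\in(0,1]$, there is a $(2+\varepsilon)$-EFX partial allocation with charity $O(n^2\varepsilon^{-1}\log(n/\varepsilon))$.*

*Proof.* Let $q$ be a power of two with $n\le q<2n$. Repeat the proof with $\varepsilon/2$ in place of $\varepsilon$, with $q$ equivalent sets, with $d=(q-1)nL$, and with $q(d+1)$ on the right side of (3). Case 2 is unchanged. In Case 1, distribute the $q$ sets so that each agent gets one or two. Subadditivity and monotonicity make the result $2(1+\varepsilon/2)$-EF. ∎

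We next show that the charity must grow with both $n$ and $1/\varepsilon$.

**Theorem 3.4.** *For every $n\ge3$ and $\varepsilon\in(0,1]$, there are subadditive costs for which every $(1+\varepsilon)$-EFX partial allocation has charity at least $(n-2)\lfloor1/(5\varepsilon)\rfloor$.*

*Proof.* Let $L=\lfloor1/(5\varepsilon)\rfloor$ and $r=(n-2)L$. We may assume $L\ge1$. Take $nk+r$ *ordinary* chores, with their $k$-subsets colored as in Proposition 2.4. Add $r$ *special* chores, $n-2$ of each height $1,\dots,L$. Let $h(Z)$ be the largest height of a special chore in $Z$, or $0$ if there is none. Define the score
$$s_i(Z)=h(Z)+(L+1)\cdot\mathbf 1[Z\text{ contains a }k\text{-set of color }i],$$
and put $c_i(Z)=2^{s_i(Z)/(2L+1)}$ for nonempty $Z$. These costs are monotone and lie in $[1,2]$ on nonempty sets, so they are subadditive. This way of compressing scores into costs follows Christoforidis (2026).

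Since $2L+1\le3/(5\varepsilon)<(\ln2)/\varepsilon$, we have $2^{1/(2L+1)}>1+\varepsilon$. Thus every $(1+\varepsilon)$-EFX partial allocation $\mathbf X$ satisfies
$$s_i(X_i-e)\le s_i(X_j)\qquad\text{for all }i,j\in N,\ e\in X_i.\tag{4}$$

Call an agent *heavy* if she holds more than $k$ ordinary chores. If nobody is heavy, at least $r$ ordinary chores are unallocated, and we are done. A heavy agent $i$ can drop an ordinary chore and keep a $k$-set of color $i$, which leaves her score unchanged. By (4), every bundle then contains a $k$-set of color $i$, and $h(X_i)\le h(X_j)$ for all $j$.

If all agents are heavy, it follows that all bundles have the same height. Otherwise, some bundle has exactly $k$ ordinary chores. These have only one color, so there is a unique heavy agent $i$, and every other bundle has exactly $k$ ordinary chores, of color $i$. For $j,j'\ne i$ we then have $s_j(X_{j'})=h(X_{j'})$. Applying (4) to an ordinary chore of $X_j$ gives $h(X_j)\le h(X_{j'})$.

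In either case, at least $n-1$ bundles attain the largest height in $\mathbf X$. Only $n-2$ chores have any given positive height, so this largest height is $0$. All $r$ special chores are unallocated. ∎

**Remark 3.5.** Subadditivity cannot be dropped from Theorem 3.1. For any $\alpha\ge1$ and any $L$, giving nonempty sets the costs $(2\alpha)^{s_i(Z)}$ forces every $\alpha$-EFX partial allocation to satisfy (4), and hence to have charity at least $(n-2)L$.

## 4 A Polynomial-Time Algorithm for Submodular Chores

In this section the costs are submodular and are accessed through value oracles.

**Theorem 4.1.** *For submodular costs, every $n$ and $\varepsilon\in(0,1]$, there is a partial allocation that is either EFX or $(1+\varepsilon)$-EF, with charity $O(n^4\varepsilon^{-2}\log(n/\varepsilon))$. A randomized algorithm finds one with probability at least $2/3$ in time polynomial in $n$, $m$ and $1/\varepsilon$.*

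Set
$$p=\frac1{2n},\qquad\delta=\frac{\varepsilon^2}{72n^2},\qquad K=\left\lceil\frac1{p\delta}\ln\frac1{p\delta}\right\rceil.$$
For $Q\subseteq M$, let $Q_p$ contain each chore of $Q$ independently with probability $p$. For $e\in Q$, define
$$F_i(Q)=\mathbb E[c_i(Q_p)],\qquad a_i(e,Q)=\mathbb E[c_i(e\mid Q_p-e)].$$
The algorithm removes chores whose expected marginal cost is large. If it runs out of such chores, a random allocation of the rest is nearly envy-free. If it removes many on behalf of one agent, Proposition 2.1 applies.

> **Algorithm 1: Bounded charity for submodular costs**
>
> 1. Set $Q\leftarrow M$, and let $D_i$ be an empty list for each $i$.
> 2. While some $i\in N$ and $e\in Q$ satisfy $a_i(e,Q)>\delta F_i(Q)$:
>    - remove $e$ from $Q$ and append it to $D_i$;
>    - if $|D_i|=n-1+K$, give $Q$ to agent $i$, give the first $n-1$ chores of $D_i$ to the other agents, one each, and stop.
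> 3. Give each chore of $Q$ to an independent, uniformly random agent. Repeat this step until the result is $(1+\varepsilon)$-EF.

We first record some standard consequences of submodularity.

**Proposition 4.2.** *For every $i$, $Q$ and $e\in Q$:*

1. *$F_i(Q)-F_i(Q-e)=p\,a_i(e,Q)$, and $0\le a_i(e,Q)\le c_i(e)$;*
2. *$p\,c_i(Q)\le F_i(Q)$;*
3. *$p\sum_{e\in Q}a_i(e,Q)\le F_i(Q)$.*

*Proof.* For part 1, condition on whether $e\in Q_p$, and use $0\le c_i(e\mid Z)\le c_i(e)$. For the other parts, order $Q$ and write $c_i(Q_p)$ as the sum of the marginal costs of its chores in this order. The term for $e$ is at least its marginal cost on all earlier chores of $Q$. It is also at least $c_i(e\mid Q_p-e)$. Taking expectations gives parts 2 and 3, respectively. ∎

**Lemma 4.3.** *If Algorithm 1 stops in Step 2, its output is EFX.*

*Proof.* Let $e$ be one of the first $n-1$ chores of $D_i$, and let $Q'$ be the value of $Q$ just before $e$ was removed. Then $c_i(e)\ge a_i(e,Q')>\delta F_i(Q')$. At least $K$ later chores were appended to $D_i$. Each of them multiplied $F_i$ by at most $1-p\delta$, and no removal increased $F_i$. Hence the final $Q$ satisfies
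$$c_i(Q)\le\frac{F_i(Q)}p\le\frac{(1-p\delta)^K}{p}F_i(Q')\le\delta F_i(Q')<c_i(e).$$
Now apply Proposition 2.1. ∎

The next lemma has a factor of two to spare, which will absorb sampling errors.

**Lemma 4.4.** *Suppose that $a_i(e,Q)\le2\delta F_i(Q)$ for all $i\in N$ and $e\in Q$. Then a uniformly random allocation of $Q$ is $(1+\varepsilon)$-EF with probability at least $1/2$.*

*Proof.* Fix $i$ and $j$. The bundle $X_j$ contains each chore independently with probability $2p$. We can therefore couple it with two independent copies $R,R'$ of $Q_p$ so that $R\cup R'\subseteq X_j$. In particular, the mean $E_i=\mathbb E[c_i(X_j)]$, which does not depend on $j$, is at least $F_i(Q)$. By submodularity,
$$c_i(e\mid X_j-e)^2\le c_i(e\mid R-e)\,c_i(e\mid R'-e),$$
and the right side has expectation $a_i(e,Q)^2$. The Efron–Stein inequality and part 3 of Proposition 4.2 give
$$\operatorname{Var}[c_i(X_j)]\le2p\sum_{e\in Q}\mathbb E\big[c_i(e\mid X_j-e)^2\big]\le2p\sum_{e\in Q}a_i(e,Q)^2\le4\delta E_i^2.$$
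If $E_i=0$, then $c_i(X_j)=0$ always. Otherwise, Chebyshev's inequality gives
$$\Pr\big[\,|c_i(X_j)-E_i|>\varepsilon E_i/3\,\big]\le\frac{36\delta}{\varepsilon^2}=\frac1{2n^2}.$$
With probability at least $1/2$, no pair $(i,j)$ has such a deviation. The claim follows because $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. ∎

*Proof of Theorem 4.1.* Lemmas 4.3 and 4.4 give the fairness guarantee. The charity is at most $n(n-1+K)=O(n^4\varepsilon^{-2}\log(n/\varepsilon))$.

To implement Step 2, it suffices to have a test that accepts when $a_i(e,Q)>2\delta F_i(Q)$ and rejects when $a_i(e,Q)\le\delta F_i(Q)$. If $c_i(Q)=0$, the test rejects. Otherwise, both $a_i(e,Q)$ and $F_i(Q)$ are means of variables in $[0,c_i(Q)]$, and the gap $\delta F_i(Q)$ is at least $p\delta\,c_i(Q)$. By Hoeffding's inequality, polynomially many samples make all $O(nm^2)$ tests correct with probability at least $5/6$. Three trials of Step 3 then fail with probability at most $1/8$. ∎

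## 5 General Cost Functions with Binary Marginals

For binary marginals no approximation is needed, and we can determine the charity exactly.

**Theorem 5.1.** *Let $n\ge4$. Every instance with binary marginals has an EFX partial allocation with charity at most $n-3$. For some such instance, every EFX partial allocation has charity at least $n-3$.*

We use the equality graph and the update rules of Tao et al. (2023), extended from EF to EFX allocations. Their algorithm only enlarges bundles. The additional step here is to shrink bundles in order to remove edges from the graph.

Among all EFX partial allocations, choose one that maximizes $\sum_i\min_jc_i(X_j)$. Fix $\mu_i=\min_jc_i(X_j)$ for this allocation. We use the following terms.

- A set $Z$ is *valid* if $c_i(Z)\ge\mu_i$ for all $i$.
- A valid set $Z$ is *tight* for the agents in $T(Z)=\{i:c_i(Z)=\mu_i\}$.
- Agent $i$ *accepts* $Z$ if $c_i(Z-e)\le\mu_i$ for all $e\in Z$. In particular, she accepts every set that is tight for her.
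- A *state* is a partial allocation in which every bundle is valid and accepted by its owner.

Every state is EFX. Adding a chore to a valid set keeps it valid and makes it tight for no new agent.

The graph of a state has an edge $(i,j)$, possibly a loop, whenever $i\in T(X_j)$. By the choice of $\mu$, every agent has an outgoing edge. A nonempty set of agents is *closed* if no edge leaves it. A *core* is a closed, strongly connected set in which every agent has a loop.

**Lemma 5.2.** *The following hold in every state.*

1. *If $S$ is closed, its bundles can be permuted among its members to obtain a state with a core contained in $S$.*
2. *If $S$ is a core and $i,j\in S$, the bundles of $S$ other than $X_j$ can be given to $S\setminus\{i\}$ so that each is tight for its recipient.*
3. *If $S$ is a core and $(e_j)_{j\in S}$ are distinct unallocated chores, then $T(X_j+e_j)\cap S\ne\emptyset$ for some $j\in S$.*

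*Proof.* For part 1, among the permutations within $S$ that yield a state, choose one with the most loops. The set $S$ remains closed. Take a strongly connected component in $S$ with no outgoing edge. A member without a loop would lie on a cycle, and rotating the bundles along that cycle would increase the number of loops. So this component is a core.

For part 2, take a simple path from $j$ to $i$. Each agent on it other than $i$ takes her successor's bundle. Agents off the path keep their bundles.

For part 3, suppose otherwise, and add $e_j$ to $X_j$ for every $j\in S$. Each $j\in S$ now has cost $\mu_j+1$ for her own bundle. Since $S$ is closed, she has cost at least $\mu_j+1$ for every bundle. All other agents still accept their bundles, and all bundles remain valid. The result is EFX and contradicts the choice of $\mu$. ∎

By part 2, we can *replace* a bundle of a core $S$ by any valid set $Z$ that is disjoint from the other bundles and accepted by some $i\in S$. Agent $i$ receives $Z$, and the result is a state in which $S$ is closed.

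**Lemma 5.3.** *If $Y$ is valid and $i\notin T(Y)$, there is a valid $Z\subseteq Y$ with $i\notin T(Z)$ such that $T(Z)\ne\emptyset$ or $i$ accepts $Z$.*

*Proof.* Take a minimal valid $Z\subseteq Y$ with $i\notin T(Z)$. If $T(Z)=\emptyset$, binary marginals imply that $Z-e$ is valid for every $e\in Z$. By minimality each such set is tight for $i$, so $i$ accepts $Z$. ∎

For the upper bound, we assume for contradiction that
$$\text{every state has charity at least }n-2.\tag{5}$$

**Lemma 5.4.** *Under (5), every closed set in every state has at least $n-1$ agents, and some state has a closed set of exactly $n-1$ agents.*

*Proof.* Suppose that some state has a closed set of at most $n-2$ agents, and choose such a state with the least charity. By part 1 of Lemma 5.2, we may assume that it has a core $S$ with $|S|\le n-2$. By (5) and part 3, some set $X_j+e$, with $j\in S$ and $e$ unallocated, is tight for a member of $S$. Replacing $X_j$ by $X_j+e$ keeps $S$ closed and lowers the charity, a contradiction.

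Now suppose that no state has a closed set of $n-1$ agents. Choose a state with the fewest bundles that are tight for agent $1$, and subject to this with the least charity. We may assume that $N$ is a core. Take a bundle $A$ that is tight for agent $1$ and an unallocated chore $e$. Then $T(A+e)=\emptyset$, since otherwise we could replace $A$ by $A+e$.

Apply Lemma 5.3 to $A+e$ and agent $1$, obtaining $Z$. If $T(Z)\ne\emptyset$, replacing $A$ by $Z$ leaves fewer bundles tight for agent $1$. Otherwise, replace $A$ by $Z$ and give $Z$ to agent $1$. Then $N\setminus\{1\}$ is closed. Both outcomes are contradictions. ∎

*Proof of Theorem 5.1, upper bound.* Assume (5). By Lemma 5.4, fix an agent $o$ such that $S=N\setminus\{o\}$ is closed in some state. Closedness of $S$ means exactly that $T(X_o)\subseteq\{o\}$. Fix an agent $u\in S$.

Among the states in which $S$ is closed, call those with the fewest bundles tight for $u$ *good*. By Lemmas 5.2 and 5.4, we may always permute the bundles of $S$ so that $S$ is a core, and we do so without further mention.

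A *marked state* is a triple $(\mathbf X,A,e)$ in which $\mathbf X$ is good, $A$ is a bundle of $\mathbf X$ that is tight for $u$, the chore $e$ is unallocated, and $T(A+e)\cap S=\emptyset$. Its *weight* is $|A|+|X_o|$. Marked states exist. Indeed, in a good state with the least charity, any bundle $A$ tight for $u$ and any unallocated $e$ will do, since otherwise we could replace $A$ by $A+e$.

Call a marked state *extremal* if it has minimum weight and charity exactly $n-2$. To see that one exists, take a marked state of minimum weight, and subject to this of least charity. If its charity exceeded $n-2$, we could pair the other $n-2$ bundles of $S$ with distinct unallocated chores other than $e$. By part 3 of Lemma 5.2, one of these enlarged bundles would be tight for a member of $S$. Using it as a replacement would give a marked state with the same weight and smaller charity.

Let $(\mathbf X,A,e)$ be any extremal marked state.

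*Step 1: there is a valid $W\subseteq A+e$ with $T(W)=\{o\}$.* Apply Lemma 5.3 to $A+e$ and $u$, obtaining $W$. If $T(W)$ meets $S$, replacing $A$ by $W$ leaves fewer bundles tight for $u$, although $\mathbf X$ is good. If $T(W)=\emptyset$, we can replace $A$ by $W$ and give $W$ to $u$. Then $S\setminus\{u\}$ is closed, contrary to Lemma 5.4. Hence $T(W)=\{o\}$.

*Step 2: a chore can be removed from $X_o$.* We find $f\in X_o$ and a chore $g$ such that $Z=X_o-f$ satisfies
$$c_o(Z+g)>\mu_o.\tag{6}$$

- If $X_o$ is not tight for $o$, it is nonempty. Take any $f\in X_o$ and put $g=f$.
- If $X_o$ is tight for $o$, take an unallocated chore $g\ne e$, which exists because $n-2\ge2$. By (5), agent $o$ does not accept $X_o+g$. So $c_o(X_o+g-f)>\mu_o$ for some $f\in X_o+g$, and $f\ne g$ because $X_o$ is tight for her.

Every $i\in S$ has $c_i(X_o)>\mu_i$. Together with (6) and binary marginals, this shows that $Z$ is valid. It is tight for $o$, because $o$ accepts $X_o$. If $T(Z)=\{o\}$, shrinking $X_o$ to $Z$ would give a marked state of smaller weight. Therefore $T(Z)$ meets $S$.

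*Step 3: exchange the two bundles.* Give $W$ to $o$ in place of $X_o$, and replace $A$ by $Z$. This yields a state $\mathbf X'$ in which $S$ is closed. Since $\mathbf X$ is good, $Z$ must be tight for $u$, and $\mathbf X'$ is good too. As $Z+f=X_o$, the triple $(\mathbf X',Z,f)$ is marked. Minimality of the weight gives
$$|X_o|-1+|W|\ge|A|+|X_o|,$$
so $W=A+e$. The extremal marked state was arbitrary, so we have proved that
$$o\in T(A+e)\quad\text{for every extremal marked state }(\mathbf X,A,e).\tag{7}$$

Since $W=A+e$, the state $\mathbf X'$ has charity $n-2$. The chore $g$ is unallocated in it. The set $Z+g$ is tight for no member of $S$, since otherwise replacing $Z$ by $Z+g$ would violate (5). Thus $(\mathbf X',Z,g)$ is an extremal marked state. By (7), $Z+g$ is tight for $o$, contradicting (6). ∎

*Proof of Theorem 5.1, lower bound.* As in the binary XOS example of Christoforidis (2026), the number of chores is one less than a multiple of $n$. Apply Proposition 2.4 with $r=n-1$, obtaining a coloring $\chi$ of the $k$-subsets of $m=nk+n-1$ chores. Define
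$$c_i(Z)=\begin{cases}0&\text{if }|Z|<k,\\ \mathbf 1[\chi(Z)=i]&\text{if }|Z|=k,\\ |Z|-k&\text{if }|Z|>k.\end{cases}$$
These costs have binary marginals.

Let $\mathbf X$ be an EFX partial allocation. Some bundle $X_j$ has at most $k$ chores. An agent $i$ who holds more than $k$ chores can drop one and keep a $k$-set of color $i$, so EFX requires $c_i(X_j)\ge1$. This forces $|X_j|=k$ and $\chi(X_j)=i$. Hence there is at most one such agent. Since $c_i(X_j)=1$, she holds at most $k+2$ chores. At most $nk+2=m-(n-3)$ chores are therefore allocated. ∎

**Remark 5.5.** The upper-bound argument uses $n\ge4$ only in Step 2. For $n=3$, it yields either a complete EFX allocation or an extremal marked state, so charity $1$ suffices. We do not know whether three agents with binary marginals always have a complete EFX allocation.

## References

- Afshinmehr, M.; Ansaripour, M.; Danaei, A.; and Mehlhorn, K. 2024. Approximate EFX and exact tEFX allocations for indivisible chores: Improved algorithms. Preprint.
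- Alon, N. 1987. Splitting necklaces. *Advances in Mathematics* 63.
- Alon, N.; Frankl, P.; and Lovász, L. 1986. The chromatic number of Kneser hypergraphs. *Transactions of the AMS* 298.
- Caragiannis, I.; Kurokawa, D.; Moulin, H.; Procaccia, A. D.; Shah, N.; and Wang, J. 2019. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation* 7.
- Chaudhury, B. R.; Kavitha, T.; Mehlhorn, K.; and Sgouritsa, A. 2021. A little charity guarantees almost envy-freeness. *SIAM Journal on Computing* 50.
- Christoforidis, V. 2026. A note on EFX inapproximability for chores. arXiv:2605.21448.
- Christoforidis, V.; and Santorinaios, C. 2024. On the pursuit of EFX for chores: Non-existence and approximations. arXiv:2406.10752.
- Dupré la Tour, M.; and Fujii, K. 2025. Discrepancy and fair division for non-additive valuations. Preprint.
- Erdős, P.; and Lovász, L. 1975. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*.
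- Feldman, V.; and Vondrák, J. 2016. Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM Journal on Computing* 45.
- Filos-Ratsikas, A.; Hollender, A.; Sotiraki, K.; and Zampetakis, M. 2021. A topological characterization of modulo-$p$ arguments and implications for necklace splitting. In *SODA*.
- Garg, J.; and Murhekar, A. 2026. Existence of 2-EFX allocations of chores. In *AAAI*.
- Haviv, I. 2024. The chromatic number of Kneser hypergraphs via consensus division. In *ITCS*.
- He, W.; and Tao, B. 2026. EFX for additive chores: Nonexistence, Pareto incompatibility, and bi-valued existence. arXiv:2606.08872.
- Lin, Z.; Liu, S.; Tao, B.; and Zhou, S. 2026. Non-existence of EFX chore allocations for monotone cost functions with binary marginals. Preprint; results as described by Christoforidis (2026).
- Tao, B.; Wu, X.; Yu, Z.; and Zhou, S. 2023. On the existence of EFX (and Pareto-optimal) allocations for binary chores. arXiv:2308.12177.
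- Volovikov, A. Yu. 1996. On a topological generalization of the Tverberg theorem. *Mathematical Notes* 59.
- Zhou, S.; and Wu, X. 2024. Approximately EFX allocations for indivisible chores. *Artificial Intelligence* 326. arXiv:2109.07313.
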